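\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{Roots of the identity operator and orderings of convex sets:\\
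how good can the best cycle be?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke and Wang attached a phantom cycle and a gap vector to a convex function and an
isometric root of the identity operator. We let the root range over all cyclic orderings
of $m$ convex sets and determine how close the best ordering brings cyclic projections to
a least squares solution. The worst-case relative error is exactly $\cot^2(\pi/m)$, and
choosing the ordering optimally, with full knowledge of the sets, divides it asymptotically
by only $4$. We find the sharp order of magnitude for every relaxation parameter. We also
show that shuffling does help Kaczmarz's method, and that no fixed ordering improves the
worst-case rate of the incremental proximal method.
\end{abstract}

\section{Introduction}

In \cite{BW}, Bauschke and Wang extend a lemma of Simons \cite{Simons} and define phantom
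cycles and gap vectors for a convex function and an isometric root of the identity operator.
Their setting is wider than that of the geometry conjecture \cite{ABRW2} in two ways:
the root is arbitrary, and the function need not be a decomposable sum. We use both
freedoms to answer a question about classical cycles. Given convex sets without a common
point, can one order them so that cyclic projections end up near a least squares solution?

\emph{Contributions.}
We measure a cycle by the relative least squares error of its centroid. For $m$ sets and a
relaxation parameter $\lambda$, let $W$ be the worst-case error, and let $B$ be the
worst-case error when the ordering is chosen optimally for the given sets. With
$t=\frac{\lambda}{2-\lambda}\cot\frac{\pi}{m}$, our main result (Theorem~\ref{t:main}) is
\[
W=t^2,\qquad B\asymp t^2\min\Big\{1,\frac{1+t^2}{m}\Big\},\qquad
\frac BW\to\frac14\quad\text{as }\lambda\sqrt m\to\infty .
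\]
Thus there are sets for which \emph{all} orderings are, up to a constant, as bad as any
ordering of any sets can be. The main tool is a lifting lemma: the phantom cycles of an
arbitrary convex subset of the product space are limits of those of Cartesian products,
simultaneously for all orderings. We also determine, up to logarithms, how small reordering
can make the cycles of block Kaczmarz methods (Theorem~\ref{t:codim}), and we show that
the classical rate of the incremental proximal method is sharp even for the best ordering
(Theorem~\ref{t:prox}).

\emph{Notation and terminology.}
For convex analysis we follow \cite{BC}. Let $H$ be a real Hilbert space, $m\ge3$, and
$X=H^m$. An $m\times m$ matrix $M$ acts on $X$ by $(Mx)_i=\sum_jM_{ij}x_j$. In particular,
$\Pi=\Id-\frac1m\one\one^{\top}$ is the projector onto $Y=\menge{x\in X}{\sum_ix_i=0}$.
Matrices carry the trace inner product, with norm $\|\cdot\|_F$. The projector onto a
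nonempty closed convex set $C$ is $P_C$, and $d_C$ is the distance to $C$. We write
$a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if
$a\lesssim b\lesssim a$.

An \emph{ordering} is a bijection $\omega\colon\{1,\dots,m\}\to\ZZ_m$, where $\omega(i)$ is
the position of the $i$th set. It defines an isometric $m$th root of the identity by
$(R_\omega x)_i=x_j$, where $\omega(j)=\omega(i)-1$. The mean over all orderings is
$\EE_\omega$. We drop the subscript $\omega$ when the ordering is fixed.

\emph{Background and motivation.}
Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $H$, let
$C=C_1\times\cdots\times C_m$, and let $\lambda\in\left]0,2\right[$. An
\emph{$\omega$-cycle} is a vector $z\in X$ with
\begin{equation}\label{e:cycle}
z=(1-\lambda)R_\omega z+\lambda P_CR_\omega z .
\end{equation}
Its \emph{centroid} is $\bar z=\frac1m\sum_iz_i$, and $\conv z=\conv\{z_1,\dots,z_m\}$.
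If an $\omega$-cycle exists, relaxed projections applied periodically in the order $\omega$
converge weakly to one; see \cite{BC,BCC2}. Put
\[
\Phi(x)=\sum_{i=1}^md_{C_i}^2(x),\qquad\Phi_*=\inf\Phi .
\]
We call the family $(C_i)$ \emph{admissible} if $\Phi_*>0$ and every ordering has a cycle.
The \emph{excess} of $x\in H$ is then $\Phi(x)/\Phi_*-1$. Define
\[
W=\sup_{(C_i)}\ \sup_{\omega,z}\Big(\frac{\Phi(\bar z)}{\Phi_*}-1\Big),\qquad
B=\sup_{(C_i)}\ \inf_{\omega,z}\Big(\frac{\Phi(\bar z)}{\Phi_*}-1\Big),
\]
where $(C_i)$ runs over the admissible families in all Hilbert spaces and $z$ over the
$\omega$-cycles. Both numbers depend only on $m$ and $\lambda$.

For two sets, cycles solve the least squares problem. For three or more, Baillon, Combettes
and Cominetti \cite{BCC1} proved that they have no variational characterization. Two
remedies have long been in use. The first is to let $\lambda\downarrow0$; see
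\cite{CEG,BCC2,CRW} and the survey \cite{CZ}. The second is to choose the ordering well,
which has a large effect in tomography \cite{HM}. Oswald and Zhou \cite{OZ} proved that
reordering improves the convergence bounds for Kaczmarz's method on consistent systems, and
Nedi\'c and Bertsekas \cite{NB} gave incremental problems whose best limit cycle is much
better than their worst one. For smooth functions and small steps, random and optimized
orderings provably beat the worst one \cite{MKR,LGD}. The lower bounds of \cite{RLP,CLY}
hold for all orderings, but they lie far below the worst-order bounds. We know of no
earlier result showing that the best ordering can be as bad as the worst.

\emph{Outline.}
Section~\ref{s:skew} describes phantom cycles through a skew operator.
Section~\ref{s:lift} contains the lifting lemma and Section~\ref{s:main} the main theorem.
Linear systems are treated in Section~\ref{s:linear} and proximal mappings in
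Section~\ref{s:prox}.

\section{The associated skew operator: spectrum and phantom pairs}\label{s:skew}

Following \cite{ABRW1,ABRW2}, set
\[
T_\omega=\sum_{k=1}^{m-1}\Big(\frac12-\frac km\Big)R_\omega^k .
\]
So $T_{ii}=0$, and $T_{ij}=\frac12-\frac km$ if $\omega(i)-\omega(j)\equiv k\in\{1,\dots,m-1\}$.

\begin{fact}[Alwadani--Bauschke--Revalski--Wang {\cite[Section 2]{ABRW2}}]\label{f:T}
The matrix $T$ is skew, $T\one=0$, and
$(\frac12\Id+T)(\Id-R)=(\Id-R)(\frac12\Id+T)=\Pi$.
\end{fact}

We fix the abbreviations
\[
\theta=\frac{2\lambda}{2-\lambda},\qquad L_\omega=\theta T_\omega,\qquad
t=\frac\theta2\cot\frac\pi m,\qquad\tau=\theta\sqrt{\frac{m-2}{12}} .
\]

\begin{lemma}\label{l:spec}
Let $t_k=\frac\theta2|\cot(k\pi/m)|$ for $1\le k\le m-1$.
\begin{enumerate}
\item The eigenvalues of $-L^2$ on $\one^\perp$ are $t_1^2,\dots,t_{m-1}^2$. The largest is
$t^2$, and the vectors $\big(\cos(2\pi\omega(i)/m+\varphi)\big)_i$, $\varphi\in\RR$, belong
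to it. In particular, $\|L\|=t$.
\item $\|L\|_F^2=(m-1)\tau^2$, $\tau\le t$, and $2t^2/m\le\tau^2\le5t^2/m$.
\item $\EE_\omega\|L_\omega c\|^2=\tau^2\|c\|^2$ for every $c\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): On an eigenvector of $R$ with eigenvalue $e^{\mathrm i\alpha}\ne1$, Fact~\ref{f:T} shows
that $T$ acts as $(1-e^{\mathrm i\alpha})^{-1}-\frac12=\frac{\mathrm i}2\cot\frac\alpha2$.

(ii): We have $\|T\|_F^2=m\sum_{k=1}^{m-1}(\frac12-\frac km)^2=(m-1)(m-2)/12$. So $\tau^2$ is
the mean of the $t_k^2$. Since $x\cot x$ decreases on $\left]0,\pi/2\right]$, we have
$t_k=t_{m-k}\le t/k$ for $k\le m/2$. Hence $2t^2\le(m-1)\tau^2\le\pi^2t^2/3$.

(iii): The matrix $\EE_\omega L_\omega^\top L_\omega$ commutes with all permutation matrices,
annihilates $\one$, and has trace $(m-1)\tau^2$. It therefore equals $\tau^2\Pi$.
\end{proof}

\begin{definition}
Let $K$ be a nonempty closed convex subset of $Y$. The \emph{phantom pair} of $K$ for
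$\omega$ is the pair $(p,u)=(p_\omega,u_\omega)\in Y\times Y$ such that
\begin{equation}\label{e:pair}
p=u+Lu\in K\quad\text{and}\quad(\forall k\in K)\ \scal{u}{k-p}\ge0 .
\end{equation}
\end{definition}

Since $L$ is skew, every $u\in Y$ satisfies
\begin{equation}\label{e:skew}
\scal{u}{u+Lu}=\|u\|^2,\qquad\|u+Lu\|^2=\|u\|^2+\|Lu\|^2\le(1+t^2)\|u\|^2 .
\end{equation}
So \eqref{e:pair} is a variational inequality on $K$ for the bounded, strongly monotone
linear operator $(\Id+L)^{-1}$ on $Y$, and it has exactly one solution by Stampacchia's
theorem. For $\lambda=1$, $(p,-2u)$ is the pair $(e,d)$ of \cite[Lemma 3.1]{BW} for the
indicator function of $K$. The next result adapts \cite[Corollary 3.3]{ABRW2} to relaxed
projections.

\begin{proposition}\label{p:classical}
Let $K=\overline{\Pi(C)}$, with phantom pair $(p,u)$ for $\omega$.
\begin{enumerate}
\item $\Phi_*=d_K^2(0)$.
\item If $z$ is an $\omega$-cycle, then $z-Rz=\theta u$ and $\bar z+p_i\in C_i$ for all $i$.
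Consequently, $\Phi(\bar z)\le\|p\|^2$.
\item If $\Pi(C)$ is closed, then an $\omega$-cycle exists.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): For $y\in C$ we have $\min_{x\in H}\sum_i\|y_i-x\|^2=\|\Pi y\|^2$.

(ii): Put $y=P_CRz$ and $v=(z-Rz)/\theta\in Y$. By \eqref{e:cycle}, $\theta v=\lambda(y-Rz)$.
Hence $\scal{v}{k-y}\ge0$ for all $k\in C$, and so $\scal{v}{k-\Pi y}\ge0$ for all $k\in K$.
Moreover $y=z+(\frac1\lambda-1)\theta v$, and $\Pi z=\theta(\frac12\Id+T)v$ by Fact~\ref{f:T}.
As $(\frac1\lambda-\frac12)\theta=1$, we get $\Pi y=v+Lv$. Thus $(\Pi y,v)=(p,u)$. Finally,
$y$ and $z$ have the same centroid, so $y_i=\bar z+p_i$.

(iii): Take $y\in C$ with $\Pi y=p$ and put $z=y-(\frac1\lambda-1)\theta u$. Then
$\Pi z=\theta(\frac12\Id+T)u$, so $z-Rz=\theta u$ and $Rz=y-\theta u/\lambda$. Now
\eqref{e:pair} gives $P_CRz=y$, and \eqref{e:cycle} follows.
\end{proof}

\section{The lifting lemma and realizable gap vectors}\label{s:lift}

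The sets $\overline{\Pi(C)}$ come from Cartesian products and so look special. We show that
this is no restriction in the limit. Let $K\subseteq Y$ be any nonempty closed convex set,
with phantom pairs $(p_\omega,u_\omega)$. For $\eps\in\left]0,1\right]$ define closed convex
subsets of $\widehat H=H\times X$ by
\begin{equation}\label{e:lift}
C_i^\eps=\menge{(k_i,k/\eps)}{k\in K}\qquad(1\le i\le m).
\end{equation}
The second component stores a point of $K$, and this point changes very little during one
pass. We identify $\widehat H^m$ with $X\times X^m$, and $x\in X$ with $(x,0)$. Let
$\widehat K$ be the closure of $\Pi(C_1^\eps\times\cdots\times C_m^\eps)$, let
$(\hat p_\omega,\hat u_\omega)$ be its phantom pairs, and let $\Phi^\eps=\sum_id_{C_i^\eps}^2$.

\begin{lemma}[lifting lemma]\label{l:lift}
For every ordering $\omega$ we have:
\begin{enumerate}
\item $d_K^2(0)/(1+\eps^2)\le\inf\Phi^\eps\le d_K^2(0)$.
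\item $\|\hat u_\omega-u_\omega\|\le\|\hat p_\omega-p_\omega\|\le\eps(1+t^2)\|u_\omega\|$.
\item If $z$ is an $\omega$-cycle of $(C_i^\eps)$ and $y\in\conv z$, then
$\Phi^\eps(y)\ge\|p_\omega\|^2-O(\eps)$, with a constant depending only on $K$, $m$ and
$\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{e:sandwich}
K\times\{0\}\subseteq\widehat K\subseteq\menge{(x,w)\in X\times X^m}{d_K(x)\le\eps\|w\|}.
\end{equation}
Take $k^1,\dots,k^m\in K$, with mean $\bar k\in K$. The image of $\big((k^i_i,k^i/\eps)\big)_i$
under $\Pi$ is $(x,w)$, where $x=\Pi(k^i_i)_i$ and $w^i=(k^i-\bar k)/\eps$. Choosing all $k^i$
equal gives the first inclusion. Since $\Pi\bar k=\bar k$, we have
$\|x-\bar k\|^2\le\sum_i\|k^i_i-\bar k_i\|^2\le\eps^2\|w\|^2$, which gives the second.

(i): Combine \eqref{e:sandwich} with Proposition~\ref{p:classical}(i). Indeed,
$(x,w)\in\widehat K$ implies $d_K(0)\le\|x\|+\eps\|w\|\le\sqrt{1+\eps^2}\,\|(x,w)\|$.

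(ii): Write $\hat p=(x,w)$, so that $\|w\|\le\|\hat p-p\|$. By \eqref{e:pair} and
\eqref{e:sandwich},
\[
\scal{\hat u}{p-\hat p}\ge0,\qquad\scal{u}{\hat p-p}=\scal{u}{x-p}\ge-\eps\|u\|\,\|w\| .
\]
Adding these and using \eqref{e:skew}, we obtain
\[
\frac{\|\hat p-p\|^2}{1+t^2}\le\|\hat u-u\|^2=\scal{\hat u-u}{\hat p-p}\le\eps\|u\|\,\|\hat p-p\| .
\]
Both inequalities follow.

(iii): The linear map $\ell_i\colon\widehat H\to H\colon(h,\xi)\mapsto h-\eps\xi_i$ has norm at
most $\sqrt{1+\eps^2}$ and vanishes on $C_i^\eps$. By Proposition~\ref{p:classical}(ii),
$\bar z+\hat p_i\in C_i^\eps$ and $\Pi z=\theta(\frac12\Id+T)\hat u$. So by (ii), the vector
$y-\bar z=(h,\xi)$ is bounded independently of $\eps$, and
\[
\sqrt{1+\eps^2}\,d_{C_i^\eps}(y)\ge\|\ell_i(y-\bar z-\hat p_i)\|=\|h-p_i\|+O(\eps).
\]
It remains to note that $\sum_i\|h-p_i\|^2=m\|h\|^2+\|p\|^2$, because $p\in Y$.
\end{proof}

\begin{corollary}\label{c:lift}
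Suppose that $\dim H<\infty$ and that $K\subseteq Y$ is a nonempty polyhedron with
$0\notin K$. For every $\delta>0$ there is an admissible family of $m$ affine copies of $K$
such that, for every ordering $\omega$ and every $\omega$-cycle $z$, each point of $\conv z$
has excess at least
\[
\|p_\omega\|^2/d_K^2(0)-1-\delta .
\]
\end{corollary}
\begin{proof}
Linear images of polyhedra are closed, so $(C_i^\eps)$ is admissible by
Proposition~\ref{p:classical}(iii) and Lemma~\ref{l:lift}(i). Take $\eps$ small in
Lemma~\ref{l:lift}(i) and (iii).
\end{proof}

The lemma also describes all the ways in which gap vectors can depend on the ordering.

\begin{corollary}\label{c:realize}
For each ordering let $u_\omega\in Y$ be given, and put $p_\omega=u_\omega+L_\omega u_\omega$.
The following are equivalent:
\begin{enumerate}
\item There is a sequence of $m$-tuples of nonempty compact convex sets, in a Hilbert space
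containing $H$, whose gap vectors $R_\omega z-z$ tend to $-\theta u_\omega$ for every $\omega$.
\item $\scal{u_\omega}{p_{\omega'}-p_\omega}\ge0$ for all orderings $\omega,\omega'$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i)$\Rightarrow$(ii): Use Proposition~\ref{p:classical}(ii) and pass to the limit in
\eqref{e:pair}. (ii)$\Rightarrow$(i): The $(p_\omega,u_\omega)$ are the phantom pairs of the
convex hull $K$ of the $p_\omega$. Apply Proposition~\ref{p:classical} and
Lemma~\ref{l:lift}(ii).
\end{proof}

Building a convex set from prescribed points and normals, as above, is the interpolation
device of performance estimation; see \cite{THG}.

\section{Worst and best orderings}\label{s:main}

\begin{theorem}\label{t:main}
Let $m\ge3$ and $\lambda\in\left]0,2\right[$.
\begin{enumerate}
\item $W=t^2$.
\item $\displaystyle\frac1{25}\,t^2\min\Big\{1,\frac{1+t^2}m\Big\}\le B\le
10\,t^2\min\Big\{1,\frac{1+t^2}m\Big\}$.
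\item If $\tau\ge16$, then
$\displaystyle\frac{t^2}4\Big(1-\frac{256}{\tau^2}\Big)-1\le B\le\frac{(t+\tau)^2}4$.
Consequently, $B/W\to1/4$ as $\lambda\sqrt m\to\infty$.
\end{enumerate}
The upper bounds for $B$ hold for the mean over all orderings. The lower bounds hold with
any point of $\conv z$ in place of $\bar z$. They come from affine subspaces in {\rm(i)} and
{\rm(ii)} and from polytopes in {\rm(iii)}, in dimension at most $2m(m+1)$.
\end{theorem}

The limit in (iii) follows from the two bounds: if $\lambda\sqrt m\to\infty$, then
$m\to\infty$, $t\ge\tau\to\infty$, and $\tau/t\to0$ by Lemma~\ref{l:spec}(ii). The bounds
are proved in the next three subsections.

\subsection{Upper bounds}

Let $(C_i)$ be admissible, $K=\overline{\Pi(C)}$, and $c=P_K0$. After rescaling,
$\Phi_*=\|c\|^2=1$. Taking $k=c$ in \eqref{e:pair} gives
\begin{equation}\label{e:ball}
\|u\|^2\le\scal uc,\quad\text{that is,}\quad\|u-c/2\|\le\|c\|/2 .
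\end{equation}
In particular $\|u\|\le1$. By Proposition~\ref{p:classical}(ii) and \eqref{e:skew}, the excess
of the centroid of any $\omega$-cycle is at most
\begin{equation}\label{e:excess}
\|p\|^2-1\le\|Lu\|^2\le t^2 .
\end{equation}
Hence $B\le W\le t^2$.

Put $\tau_\omega=\|L_\omega c\|$, so that $\EE_\omega\tau_\omega^2=\tau^2$ by
Lemma~\ref{l:spec}(iii). From \eqref{e:ball} we get $\|Lu\|\le(\tau_\omega+t)/2$. Thus
$\EE_\omega\|Lu\|^2\le(t+\tau)^2/4$, which is the upper bound in (iii).

Next, put $v=c-u$. Then $\scal uv\ge0$ by \eqref{e:ball}. Since $c=P_K0$ and $L$ is skew,
\[
0\le\scal{c}{p-c}=\scal{c}{Lu-v}=\scal{Lc}{v}-\scal cv .
\]
Therefore $\|v\|^2\le\scal cv\le\tau_\omega\|v\|$, so $\|v\|\le\tau_\omega$ and
$\|Lu\|\le(1+t)\tau_\omega$. It follows that
\[
\EE_\omega\|Lu\|^2\le(1+t)^2\tau^2\le10\,t^2(1+t^2)/m .
\]
With \eqref{e:excess} this is the upper bound in (ii). Averaging the partial sums of the
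optimal residuals over all orderings, as done here, is also the key step in \cite{MKR}.

\subsection{Affine subspaces}

For (i), take $H=\RR$, fix $\omega$, and let $u_i=\cos(2\pi\omega(i)/m)$ and
$K=\menge{k\in Y}{\scal uk=\|u\|^2}$. The phantom pair is $(u+Lu,u)$, and
$\|u+Lu\|^2=(1+t^2)\,d_K^2(0)$. Corollary~\ref{c:lift} gives $W\ge t^2$.

In the rest of this section $H=\RR^m\times\RR^m$. An element of $X$ is then a pair of
$m\times m$ matrices, whose $i$th rows form its $i$th component. The operator $L$ acts by
left multiplication, and $Y$ consists of the pairs with zero column sums. This lets us use
the matrix $L_\omega$ itself as a gap vector. The constructions rest on the fact that
$L_\omega$ is skew and $L_{\omega'}^2$ is symmetric, so that they are orthogonal for all
$\omega$ and $\omega'$.

Let $\eta\in[0,1]$ and define
\[
c=\big(\sqrt{1-\eta^2}\,\Pi,\ \eta\Pi\big),\quad
N=\RR c\oplus\menge{(0,V)}{V^\top=-V,\ V\one=0},\quad K=\menge{k\in Y}{P_Nk=c}.
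\]
The affine subspace $K$ does not depend on the ordering, and $d_K^2(0)=\|c\|^2=m-1$. Given
$\omega$, put $s=(1+\eta^2\tau^2)^{-1}$ and $u=s\big(c-(0,\eta L)\big)\in N$. Then
\[
p=u+Lu=s\Big(c+\big(\sqrt{1-\eta^2}\,L,\ -\eta L^2\big)\Big).
\]
The second matrix of $p$ is symmetric, and $\scal pc=s(m-1)(1+\eta^2\tau^2)=\|c\|^2$. Hence
$p\in K$. As $u\in N$ is orthogonal to $K-p$, the phantom pair is $(p,u)$. With
$\rho=\|L^2\|_F^2/(m-1)$, which is the mean of the $t_k^4$, we find for \emph{every} $\omega$ that
\begin{equation}\label{e:affine}
\frac{\|p\|^2}{d_K^2(0)}-1=s^2\Big((1-\eta^2)\tau^2+\eta^2(\rho-\eta^2\tau^4)\Big).
\end{equation}
Jensen's inequality gives $\rho\ge\tau^4$, and Lemma~\ref{l:spec} gives
$\rho\ge2t^4/m\ge\frac25t^2\tau^2$. Choose $\eta^2=\frac12\min\{1,\tau^{-2}\}$. Then
$s\ge\frac23$, and \eqref{e:affine} is at least
\[
\frac29\big(\tau^2+\eta^2\rho\big)\ge\frac29\Big(\tau^2+\frac{t^2}5\min\{\tau^2,1\}\Big)
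\ge\frac2{45}\,t^2\min\Big\{1,\frac{1+t^2}m\Big\},
\]
where we used $\tau^2\ge2t^2/m$. Corollary~\ref{c:lift} yields the lower bound in (ii).

\subsection{Polytopes}

For the sharp constant, $u_\omega-c/2$ must nearly fill the radius in \eqref{e:ball} and
nearly lie in the top eigenspace of $-L_\omega^2$, for all $\omega$ at once. Define
\[
(J_\omega)_{ij}=\sin\frac{2\pi(\omega(i)-\omega(j))}m=\sin\big(2\pi(T_\omega)_{ij}\big).
\]
The matrix $J$ is skew, $J\one=0$, and $\|J\|_F^2=m^2/2$. It is a polynomial in $R$, so it
commutes with $L$, and $LJ$ is symmetric. Lemma~\ref{l:spec}(i) gives $\|LJ\|_F=t\|J\|_F$.
The second formula for its entries gives
\begin{equation}\label{e:lip}
\|J_\omega-J_{\omega'}\|_F\le\frac{2\pi}\theta\|L_\omega-L_{\omega'}\|_F .
\end{equation}
Assume $\tau\ge16$. Put $b=8/\tau^2\le\frac14$, and define $a\ge0$ by
$a^2m^2/2=(m-1)(\frac14-b^2\tau^2)$. Set $c=(\Pi,0)$ and
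\begin{align*}
u_\omega&=\big(\tfrac12\Pi-bL_\omega,\ aJ_\omega\big),\\
p_\omega&=u_\omega+L_\omega u_\omega
=\big(\tfrac12\Pi+(\tfrac12-b)L_\omega-bL_\omega^2,\ aJ_\omega+aL_\omega J_\omega\big).
\end{align*}
Let $K$ be the convex hull of $c$ and all the $p_\omega$. We check \eqref{e:pair} at these
points. First,
\[
\scal{u_\omega}{c-p_\omega}=\frac{m-1}2-\|u_\omega\|^2
=\frac{m-1}2-(m-1)\Big(\frac14+b^2\tau^2\Big)-\frac{a^2m^2}2=0 .
\]
Second, skew and symmetric matrices are orthogonal, and $\|L_\omega\|_F$ and $\|J_\omega\|_F$
do not depend on $\omega$. Therefore
\[
2\scal{u_\omega}{p_{\omega'}-p_\omega}
=b\big(\tfrac12-b\big)\|L_\omega-L_{\omega'}\|_F^2-a^2\|J_\omega-J_{\omega'}\|_F^2 .
\]
This is nonnegative by \eqref{e:lip}, because $a^2\le1/(2m)$ and $m\theta^2\ge12\tau^2$ give
\[
\frac{4\pi^2a^2}{\theta^2}\le\frac{\pi^2}{6\tau^2}\le\frac2{\tau^2}\le b\Big(\frac12-b\Big).
\]
So the $(p_\omega,u_\omega)$ are the phantom pairs of $K$. We have $0\notin K$, since
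$\scal{u_\omega}{k}\ge\|u_\omega\|^2>0$ on $K$, and $d_K^2(0)\le\|c\|^2=m-1$. Finally,
\[
\|p_\omega\|^2\ge a^2\|L_\omega J_\omega\|_F^2=(m-1)\,t^2\Big(\frac14-\frac{64}{\tau^2}\Big).
\]
Corollary~\ref{c:lift} yields the lower bound in (iii). This completes the proof of
Theorem~\ref{t:main}.\qed

\begin{remark}
\begin{enumerate}
\item For $\lambda\le1$ we have $t\asymp\lambda m$. So $W\asymp\lambda^2m^2$, while
\[
B\asymp\begin{cases}
\lambda^2m,&\text{if }\lambda\le m^{-1};\\
\lambda^4m^3,&\text{if }m^{-1}\le\lambda\le m^{-1/2};\\
\lambda^2m^2,&\text{if }m^{-1/2}\le\lambda\le1.
\end{cases}
\]
A bounded excess is guaranteed for all orderings exactly when $\lambda=O(m^{-1})$, and for the
best ordering exactly when $\lambda=O(m^{-3/4})$.
\item The loss is caused by the periodic control. If $D\subseteq H$ is nonempty, closed and convex, then
$\|P_Dx-y\|^2\le\|x-y\|^2-\frac12d_D^2(x)+2d_D^2(y)$. So for $\lambda=1$ and sets drawn
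independently and uniformly, the expected excess is at most $3$ in the long-run average. The
best fixed ordering can have excess $(1+o(1))\,m^2/(4\pi^2)$.
\end{enumerate}
\end{remark}

\section{Linear systems: large and small blocks}\label{s:linear}

In this section $\lambda=1$ and the $C_i$ are affine subspaces, so we are dealing with the
block Kaczmarz method.

\subsection{Large blocks}

The following system has no good ordering, and its cycles can be written down without a
limiting argument.

\begin{example}\label{ex:system}
Let $m\ge20$, $\kappa=\sqrt{6/(m+4)}$ and $\beta=m/(m-1)$. The unknowns are $x,y\in\RR^m$ and
one number $w_{ij}=w_{ji}$ for each pair $i\le j$. Let $C_i$ be the solution set of
\begin{equation}\label{e:system}
\big(\Pi(x+\kappa y)\big)_i=1,\qquad y_j=w_{ij}\quad(1\le j\le m).
\end{equation}
Put $V_i=C_i-C_i$, $V=\bigcap_iV_i$, and $F=\frac1m\sum_id_{C_i}$. Summing the first equations
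shows that the system is inconsistent. Since $(\beta\Pi e_i,0,0)\in C_i$, we have
$d_{C_i}^2(0)\le\beta\le2$.
\end{example}

\begin{proposition}\label{p:system}
In Example~\ref{ex:system}, let $\omega$ be any ordering.
\begin{enumerate}
\item There is an $\omega$-cycle $z$ with $\|z_i\|^2\lesssim m^3$ whose steps all have length
$\sqrt{2\beta}$. The $\omega$-cycles are exactly its translates by elements of $V$.
\item $F\ge m/36$ on the convex hull of every $\omega$-cycle.
\item $d_V^2\le16\sum_id_{V_i}^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Let the $x$-part and the $y$-part of $z_i$ be the $i$th rows of
\[
\mathsf X=\beta\big(\tfrac12\Pi+T\big),\qquad
\mathsf Y=\kappa\beta\big(\tfrac12\Id+T\big)(\Pi-T)=\kappa\beta\big(\tfrac12\Pi+\tfrac12T-T^2\big).
\]
Let the coordinate $w_{jk}$ be set to $\mathsf Y_{jk}$ when $C_j$ is visited, be set to
$\mathsf Y_{kj}$ when $C_k$ is visited, and stay unchanged otherwise. The rows of $\mathsf X$
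and $\mathsf Y$ sum to zero, and $-(T^2)_{ii}=(m-1)(m-2)/(12m)$. So
\[
\mathsf X_{ii}+\kappa\mathsf Y_{ii}=\frac12\Big(1+\kappa^2+\kappa^2\frac{m-2}6\Big)=1,
\]
and $z_i\in C_i$. By Fact~\ref{f:T}, $(\Id-R)\mathsf X=\beta\Pi$ and
$(\Id-R)\mathsf Y=\kappa\beta(\Pi-T)$. Also $\mathsf Y_{ij}-\mathsf Y_{ji}=\kappa\beta T_{ij}$.
Hence the step that arrives at $z_i$ is
\[
\beta(\Pi e_i,\kappa\Pi e_i,0)-\kappa\beta\sum_jT_{ij}\,(0,e_j,-e_{ij}),
\]
where $e_{ij}$ is the unit vector of the coordinate $w_{ij}$. This is a combination of the
normals of the equations \eqref{e:system}, so $z$ is a cycle. The squared length of the step is
$\beta(1+\kappa^2+\kappa^2\frac{m-2}6)=2\beta$. All coordinates of $z_i$ are $O(\sqrt m)$, so
$\|z_i\|^2\lesssim m^3$. By Proposition~\ref{p:classical}(ii), any two cycles differ by a
translation, which must lie in every $V_i$. Conversely, translation by an element of $V$
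preserves all the sets.

(ii): Since $F$ is invariant under $V$, it suffices to take $v=(x,y,w)\in\conv z$. Let
$G_{ij}=\cos(2\pi(\omega(i)-\omega(j))/m)$. The columns of $G$ sum to zero, its rows have norm
$\sqrt{m/2}$, and $\sum_j(w_{ij}-y_j)^2\le2d_{C_i}^2(v)$. Thus
\[
\sum_{i,j}G_{ij}w_{ij}=\sum_{i,j}G_{ij}(w_{ij}-y_j)\le m^{3/2}F(v).
\]
On the other hand, $w_{ij}$ lies between $\mathsf Y_{ij}$ and $\mathsf Y_{ji}$, hence within
$\kappa\beta/4$ of $\kappa\beta(\frac12\Pi-T^2)_{ij}$. By Lemma~\ref{l:spec}(i),
\[
\scal{G}{\tfrac12\Pi-T^2}=m\Big(\frac12+\frac14\cot^2\frac\pi m\Big)\ge\frac{m^3}{4\pi^2}.
\]
As $m\ge20$, we obtain
$m^{3/2}F(v)\ge\kappa\beta\big(\frac{m^3}{4\pi^2}-\frac{m^2}4\big)\ge\frac{\kappa m^3}{8\pi^2}$.
Now use $\kappa\ge\sqrt{5/m}$.

(iii): Let $v=(x,y,w)$ and $\sigma^2=\sum_id_{V_i}^2(v)$. Then
$\sum_{i,j}(y_j-w_{ij})^2\le2\sigma^2$ and $\|\Pi(x+\kappa y)\|^2\le2\sigma^2$. The symmetry of
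$w$ gives $2m\|\Pi y\|^2=\sum_{i,j}(y_i-y_j)^2\le8\sigma^2$. With $\bar y$ the mean of the
$y_j$, it follows that
\[
\|\Pi y\|\le\frac{2\sigma}{\sqrt m},\qquad\|\Pi x\|\le\Big(\sqrt2+\frac2{\sqrt m}\Big)\sigma,
\qquad\sum_{i,j}(w_{ij}-\bar y)^2\le(\sqrt2+2)^2\sigma^2 .
\]
The point $(\bar x\one,\bar y\one,(\bar y)_{i\le j})$ lies in $V$, and its squared distance
from $v$ is at most $16\sigma^2$.
\end{proof}

\subsection{Small blocks}

The worst ordering is already bad for hyperplanes. Indeed, $m$ equally spaced tangents of the
unit circle have $\Phi_*=m$, and in their natural order the cycle is a regular polygon of
circumradius $1/\sin(\pi/m)$. Its diameter is of order $\sqrt{m\Phi_*}$. Here, however,
shuffling the equations once is a cure.

\begin{theorem}\label{t:codim}
Let $C_1,\dots,C_m$ be closed affine subspaces of codimension at most $q$, where $1\le q\le m$.
\begin{enumerate}
\item For at least half of the orderings, every cycle has diameter
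$\lesssim\sqrt{q\,\Phi_*}\,\log^2m$. These orderings can be chosen to depend only on the normal
spaces of the $C_i$.
\item If $q\ge21$, there is an admissible such family for which every cycle of every ordering
has diameter $\gtrsim\sqrt{q\,\Phi_*}$.
\end{enumerate}
\end{theorem}

We need two concentration inequalities.

\begin{fact}\label{f:conc}
\begin{enumerate}
\item {\rm(Tropp \cite[Theorem I]{Tropp})} If $S_i$ are finitely many independent, bounded,
centred random $d\times d$ matrices and
$v=\max\{\|\sum_i\EE S_iS_i^*\|,\|\sum_i\EE S_i^*S_i\|\}$, then
\[
\EE\Big\|\sum_iS_i\Big\|\lesssim\sqrt{v\log(2d)}+\log(2d)\big(\EE\max_i\|S_i\|^2\big)^{1/2}.
\]
\item {\rm(Pinelis \cite[Theorem 3.5]{Pinelis})} If $\xi_j$ are independent centred random
vectors in a Euclidean space with $\|\xi_j\|\le a_j$, then
$\mathbb P(\|\sum_j\xi_j\|\ge r)\le2\exp\big(-r^2/(2\sum_ja_j^2)\big)$.
\end{enumerate}
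\end{fact}

\begin{lemma}\label{l:chaos}
There is an absolute constant $\delta\in\left]0,1\right]$ with the following property. Let $H$
and $\mathcal Y$ be Euclidean spaces with $\log(2\dim\mathcal Y)\le10\log m$. Let $P=(P_{ij})$ be
an orthogonal projector on $H^m$ whose diagonal blocks have rank at most $q$. Let
$X_i\colon\mathcal Y\to H$ be independent centred random linear maps with
$\|X_i\|^2\le\eps=\delta/(q\log^2m)$. If $Z=\sum_{i,j}X_i^*P_{ij}X_j$ satisfies
$\EE Z\preceq\Id$, then $\EE\|Z-\EE Z\|\le\frac18$.
\end{lemma}
\begin{proof}
Put $\mu=\EE\|Z-\EE Z\|$. The diagonal part $Z_0=\sum_iX_i^*P_{ii}X_i$ has mean $\EE Z$, and its
terms are positive with norm at most $\eps$. Fact~\ref{f:conc}(i), with $v\le\eps$, gives
$\EE\|Z_0-\EE Z\|\lesssim\sqrt\delta$.

For the remaining part we use the standard decoupling of \cite[Section 6.1]{Vershynin}. The
operator $Z-Z_0$ is four times the mean, over all $I\subseteq\{1,\dots,m\}$, of
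\[
Z_I=\sum_{i\in I}X_i^*B_i,\qquad\text{where }B_i=\sum_{j\notin I}P_{ij}X_j .
\]
Fix $I$. Since $\sum_jP_{ij}P_{ij}^*=P_{ii}$, we can write $P_{ij}=P_{ii}^{1/2}Q_{ij}$, where
$\sum_jQ_{ij}Q_{ij}^*$ is the projector onto $\ran P_{ii}$. So $\sum_j\|Q_{ij}\|_F^2\le q$. Let
$b=\max_i\|\sum_{j\notin I}Q_{ij}X_j\|_F$. Fact~\ref{f:conc}(ii) and a union bound give
$\EE b^2\lesssim\eps q\log m$. Moreover,
\[
B_iB_i^*\preceq b^2P_{ii},\qquad
\sum_{i=1}^mB_i^*B_i=Z':=\sum_{j,k\notin I}X_j^*P_{jk}X_k .
\]
Let $\EE'$ denote expectation given $(X_j)_{j\notin I}$. Under $\EE'$ the terms $S_i=X_i^*B_i$,
$i\in I$, are independent and centred, with
\[
\sum_{i\in I}\EE'S_iS_i^*\preceq b^2\Id,\qquad\sum_{i\in I}\EE'S_i^*S_i\preceq\eps Z',\qquad
\|S_i\|\le b\sqrt\eps .
\]
Also $0\preceq Z'\preceq\EE'Z$, so $\EE\|Z'\|\le\EE\|Z\|\le1+\mu$. Fact~\ref{f:conc}(i) and
Jensen's inequality yield
\[
\EE\|Z_I\|\lesssim\sqrt{\big(\eps q\log m+\eps(1+\mu)\big)\log m}+\eps\sqrt q\,\log^{3/2}m
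\lesssim\sqrt{\delta(1+\mu)} .
\]
Altogether $\mu\lesssim\sqrt{\delta(1+\mu)}$, which forces $\mu\le\frac18$ if $\delta$ is small
enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:codim}]
(i): Let $N_i$ be the normal space of $C_i$. We may assume that $H=\sum_iN_i\ne\{0\}$, so that
$\dim H\le m^2$. Let $P$ be the projector of $X$ onto $N=Y\cap(N_1\times\cdots\times N_m)$. Its
diagonal blocks have rank at most $q$. Every cycle $z$, with steps $s=z-Rz$, satisfies
\begin{equation}\label{e:two}
s\in N,\qquad\|s\|^2\le4\Phi_*,\qquad\|Pz\|^2\le\Phi_* .
\end{equation}
The first claim is clear, and the second follows from Proposition~\ref{p:classical} and
\eqref{e:ball}. For the third, note that $Pz=P(P_{C_i}x-x)_i$ for every $x\in H$.

\emph{Random positions.} Let $\nu=8m^2$, and let $r_1,\dots,r_m$ be independent and uniform in
$\ZZ_\nu$. They are distinct with probability at least $\frac{15}{16}$, and in that case they
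induce a uniformly distributed cyclic ordering. Let $\mathcal Y$ be the space of maps
$\zeta\colon\ZZ_\nu\to H$ with zero sum, and let $(U\zeta)(r)=\zeta(r-1)$. The operator $\Id-U$
is normal and invertible on $\mathcal Y$. Write its polar decomposition as
$\Id-U=\mathcal HD$. The eigenvalues of $D$ are $2\sin(k\pi/\nu)$, so Fourier expansion and
the Cauchy--Schwarz inequality give
\begin{equation}\label{e:sup}
\|\zeta(r)\|^2\le\frac1\nu\sum_{k=1}^{\nu-1}\frac{\scal{\zeta}{D\zeta}}{2\sin(k\pi/\nu)}
\le\scal{\zeta}{D\zeta}\log\nu .
\end{equation}
Put $E_i\zeta=\zeta(r_i)$ and $E\zeta=(E_i\zeta)_i$. The maps $E_i$ are independent and
centred. Hence $M=\EE\,E^*PE$ is pointwise multiplication by $\frac1\nu\sum_iP_{ii}$. With
$\eps$ as in Lemma~\ref{l:chaos}, set
\[
\Lambda=\eps^{-1}\log\nu,\qquad G=M+\Lambda D,\qquad X_i=E_iG^{-1/2}.
\]
Then $1\le\Lambda\lesssim q\log^3m$, and $\|X_i\|^2\le\eps$ by \eqref{e:sup}. Also
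$\EE Z=G^{-1/2}MG^{-1/2}\preceq\Id$. By Lemma~\ref{l:chaos} and Markov's inequality,
$\|Z-\EE Z\|\le\frac12$ with probability at least $\frac34$. On this event,
\begin{equation}\label{e:frame}
(\forall\zeta\in\mathcal Y)\quad
\tfrac12\scal{\zeta}{G\zeta}-\Lambda\scal{\zeta}{D\zeta}\le\|PE\zeta\|^2\le\tfrac32\scal{\zeta}{G\zeta}.
\end{equation}
So at least half of the orderings are induced by distinct positions satisfying \eqref{e:frame}.

\emph{The size of the cycle.} Fix such positions and a cycle $z$ of the induced ordering. Let
$\zeta\in\mathcal Y$ be the step function that equals $z_i$ from $r_i$ until just before the next
position, minus its mean. Then $PE\zeta=Pz$, and $(\Id-U)\zeta$ equals $s_i$ at $r_i$ and zero
elsewhere. Put $a=\scal{\zeta}{D\zeta}$ and $g=\scal{\zeta}{G\zeta}$. The left inequality in
\eqref{e:frame} and \eqref{e:two} give $g\le2\Phi_*+2\Lambda a$.

We now test against $\mathcal H\zeta$, a discrete form of the Hilbert transform argument for
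parabolic equations \cite{Kaplan}. The orthogonal operator $\mathcal H$ commutes with $G$. So
\eqref{e:two} and the right inequality in \eqref{e:frame} give
\[
a=\scal{\mathcal H\zeta}{(\Id-U)\zeta}=\scal{PE\mathcal H\zeta}{s}\le\sqrt{6g\,\Phi_*}.
\]
Thus $a^2\le12\Phi_*(\Phi_*+\Lambda a)$, and so $a\le13\Lambda\Phi_*$. By \eqref{e:sup}, the
diameter of $z$ is at most $2\sqrt{13\Lambda\Phi_*\log\nu}\lesssim\sqrt{q\,\Phi_*}\,\log^2m$.

(ii): Take Example~\ref{ex:system} with $q-1$ sets and add $m-q+1$ copies of the whole space.
Then $\Phi_*\le2q$. Every cycle meets every set, so its diameter is at least $(q-1)/36$ by
Proposition~\ref{p:system}(ii).
\end{proof}

\section{Proximal mappings: no ordering improves the rate}\label{s:prox}

Let $f_1,\dots,f_m$ be $1$-Lipschitz convex functions, and suppose that their mean $f$ has a
minimizer in the unit ball. The \emph{incremental proximal method} starts at $0$ and applies
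the proximal mappings of $\gamma f_1,\dots,\gamma f_m$ periodically in some order, with a step
size $\gamma>0$. Bertsekas's estimates \cite{Bertsekas} show that, with a suitable $\gamma$,
an average of the iterates from $n$ passes has error $O(n^{-1/2})$ for every ordering. For
independently drawn indices the expected error is $O((mn)^{-1/2})$. For the subgradient
variant, reshuffling before each pass gives $O(m^{-1/4}n^{-1/2})$ \cite{KLMS}, and the lower
bounds given there for a single shuffle are at most of that order. We show that for the
proximal method no fixed ordering gains any power of $m$.

\begin{theorem}\label{t:prox}
There is an absolute constant $n_0$ with the following property. For all $m\ge160$ and
$n\ge n_0m^3$ there are $f_1,\dots,f_m$ as above, on a Euclidean space, such that for every
ordering and every $\gamma>0$, every convex combination $\hat x$ of the iterates from passes
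$n+1,\dots,2n$ satisfies
\[
f(\hat x)-\min f\ge\frac1{1280\sqrt n}.
\]
\end{theorem}
\begin{proof}
With $C_i$, $V$ and $F$ from Example~\ref{ex:system}, and one more real variable $s$, let
\[
g_i(v,s)=d_{C_i}(v)+n^{-1/2}\big|s-7m\sqrt n\big|,\qquad g=\frac1m\sum_ig_i .
\]
These functions are $2$-Lipschitz. If $F(v)\le F(0)\le2$, then $\sum_id_{V_i}(v)\le4m$, so
$d_V(v)\le16m$ by Proposition~\ref{p:system}(iii). As $F$ is invariant under $V$, it has a
minimizer of norm at most $16m$. Hence $g$ has a minimizer of norm at most $\varrho=8m\sqrt n$.
Put $f_i=g_i(\varrho\,\cdot)/(2\varrho)$. The method for $(f_i)$ is a rescaling of the method for
$(g_i)$ with another step size. It therefore suffices to show that the latter has error at
least $m/80$ for every ordering and every $\gamma$. Note that $v$ and $s$ evolve separately.

\emph{Case 1: $\gamma\le3$.} Each step changes $s$ by at most $3n^{-1/2}$. So $s\le6m\sqrt n$
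during the first $2n$ passes, and the error is at least $m$.

\emph{Case 2: $\gamma>3$.} The proximal mapping of $\gamma d_{C_i}$ moves $v$ towards $P_{C_i}v$
by the distance $\min\{\gamma,d_{C_i}(v)\}$. The cycle $z$ of Proposition~\ref{p:system}(i) has
steps shorter than $2$. So it is a cycle of these proximal mappings as well, and so are its
translates by $V$. Let $\xi_k$ be the $k$th iterate minus the corresponding point of $z$. Firm
nonexpansiveness gives
\[
\sum_{k\ge1}\|\xi_k-\xi_{k-1}\|^2\le\|\xi_0\|^2\lesssim m^3 .
\]
If $n_0$ is large enough, one of the first $n$ passes contributes at most $\delta^2$ to this
sum, where $\delta=1/1440$. All steps of this pass are shorter than $3$, so they are
projections, and $\xi_k\in V_i$ after the visit to $C_i$. At the end of the pass we therefore
have $d_{V_i}(\xi_k)\le\sqrt m\,\delta$ for all $i$. Proposition~\ref{p:system}(iii) gives
$d_V(\xi_k)\le4m\delta=m/360$.

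By nonexpansiveness, all later iterates stay within $m/360$ of the corresponding points of one
translate of $z$. So the $v$-part $\hat v$ of any convex combination of them is within $m/360$
of the convex hull of a cycle. Since $F$ is $1$-Lipschitz, Proposition~\ref{p:system}(ii) yields
\[
F(\hat v)-\min F\ge\frac m{36}-\frac m{360}-2\ge\frac m{80}.\qedhere
\]
\end{proof}

\begin{remark}
The examples in which no ordering helps have dimension of order $m^2$, and
Theorem~\ref{t:codim} shows that large codimension is unavoidable for affine subspaces. We have
not determined the analogue of $B$ for general convex sets in a fixed dimension.
\end{remark}

\end{document}
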